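# ON THE SOLVABILITY OF SCALAR NONLINEAR PDES ON A TORUS BY LINEAR EQUATIONS, AND THE MAXIMAL ORDER OF NEWTON-TYPE METHODS FOR SMALL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider analytic, autonomous, scalar partial differential equations $F(u)=\varepsilon f$ on a torus of dimension $d\ge2$, with solutions understood as power series in $\varepsilon$. We assume that $F'(0)$ is invertible and has the same order $r\ge 2$ as $F$, and that its symbol is irreducible with square-free principal part. A method may solve successive linear differential systems of any size, subject to a nondegeneracy condition, whose coefficients are local expressions in the data and in earlier solutions. We prove that finitely many such systems solve the equation for every $f$ if and only if a substitution $w=\phi(u)$ makes it linear. For every other equation in this class, the highest order that $k$ systems can guarantee is exactly $1+(q-1)(2^k-1)$, where the integer $q\ge2$ is read from the Taylor series of $F$. An explicit Newton-type method attains it.

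**AMS Subject Classification.** 65J15, 65Y20, 35A22, 35G20.

**Key Words.** Newton-type method, King–Werner method, maximal order, linearization, Cole–Hopf substitution, Strahler number, resonance.

## 1. Introduction

This paper asks how far linear equations can go in solving the nonlinear equation

$$F(u)=\varepsilon f.\tag{1.1}$$

Here $u$ and $f$ are real functions on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $\varepsilon$ is small, and $F(u)$ is an analytic function of $u$ and its derivatives up to order $r$, with $F(0)=0$.

The question comes from the method of King [12] and Werner [17] for an operator equation $\mathcal F(x)=0$:

$$x_{n+1}=x_n-\mathcal F'(z_n)^{-1}\mathcal F(x_n),\qquad y_{n+1}=x_{n+1}-\mathcal F'(z_n)^{-1}\mathcal F(x_{n+1}),\qquad z_n=\frac{x_n+y_n}2 .\tag{1.2}$$

It has R-order $1+\sqrt2$. Argyros and Hilout [1], who study it under a gamma-type condition, derive it from the implicit step

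$$\mathcal F'\Big(\frac{x_n+x_{n+1}}2\Big)(x_{n+1}-x_n)=-\mathcal F(x_n).\tag{1.3}$$

They set (1.3) aside as rarely computable, and (1.2) replaces it by two successive linear problems. For a differential operator, forming $\mathcal F$ and $\mathcal F'$ is a pointwise operation, and the work lies in those linear problems. Two questions arise.

1. Which nonlinear equations can be replaced exactly by finitely many linear ones?
2. For the others, what order can $k$ linear problems give? In particular, could the order $1+\sqrt2$ be had with one linear problem per step?

The answers depend on the equation, as the Cole–Hopf substitution [10] shows.

The theory of maximal order started by Kung and Traub [14] counts evaluations of an unknown function. Their conjecture was recently proved by Colbrook [6], and Castro Marín [5] treats systems. Related oracle bounds are in [2], [11]. These results hide part of the operator from the method, so they do not apply to an equation that is known explicitly.

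Kumei and Bluman [13] characterize the equations that one invertible point or contact transformation makes linear, and Calogero [4] discusses linearizable equations more broadly. Question 1 also allows arbitrarily long chains of auxiliary linear systems. In that respect it resembles the irreducibility problem for the Painlevé equations [15].

Here we answer both questions for power series solutions of (1.1), under the conditions on $F'(0)$ in Definition 2.1 and for the linear stages of Definition 2.2. The class contains every fully nonlinear second-order equation (1.1) in dimension $d\ge2$ whose linearization is $-\sum a_{ij}\partial_i\partial_j+b\cdot\nabla+c$, with $(a_{ij})$ positive definite and $c>0$. Theorem 2.9 gives the following alternative.

- Either (1.1) is equivalent to
$$\sum_{|\alpha|\le r}a_\alpha(\varepsilon f)\,\partial^\alpha w=\varepsilon f,\qquad w=\phi(u),\tag{1.4}$$
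with analytic functions $\phi$ and $a_\alpha$ of one variable. Then one linear equation solves it.
- Or no finite number of stages solves it for all $f$, and the best order that $k$ stages guarantee is $1+(q-1)(2^k-1)$, for an explicit integer $q=q(F)\ge2$.

Apart from one explicit case, which needs a correction term, the best order is attained by Newton's method applied after a substitution.

The proof uses three known ideas. Newton's iterates are sums over trees of bounded Strahler number [8], [9]. Solutions have tree expansions whose residues factor, as in the computation of scattering amplitudes [3]. Nonresonant terms can be removed by normal forms [16], while resonant ones obstruct integrability [18]. What we add is a test by iterated residues that applies to every chain of linear stages, and the determination of all equations in our class that pass it. Examples close the paper.

## 2. Solvability and order analysis of equation (1.1)

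Write $L=F'(0)=P(\partial)$, so that $Le^{\xi\cdot x}=P(\xi)e^{\xi\cdot x}$ for $\xi\in\mathbb C^d$. Let $\Lambda=\sqrt{-1}\,\mathbb Z^d$ be the lattice of frequencies.

**Definition 2.1.** *Let $d,r\ge2$, and let $F(u)$ be a real analytic function of the jet $(\partial^\alpha u)_{|\alpha|\le r}$ near zero, with $F(0)=0$. We call $F$ admissible if:*

*(i) $L$ is bijective on $C^\infty(\mathbb T^d)$;*

*(ii) $P$ has degree $r$ and is irreducible over $\mathbb C$;*

*(iii) the homogeneous part $p$ of degree $r$ of $P$ has no repeated factor.*

Besides the elliptic operators named in the introduction, these conditions allow $L=\partial_t-\Delta+1$ in at least two space variables, and $L=\partial_t^2+\partial_t-\Delta+1$, with periodic time.

Throughout, $F$ is admissible. Let $\mathcal C=C^\infty(\mathbb T^d)[[\varepsilon]]$, with the $\varepsilon$-adic topology, and let $\operatorname{ord}y$ be the lowest power of $\varepsilon$ in $y$. By (i), equation (1.1) has a unique solution $u^*\in\varepsilon\mathcal C$ for each smooth $f$. An *algebra* will mean a closed unital real subalgebra of $\mathcal C$ that is stable under $\partial_1,\dots,\partial_d$.

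**Definition 2.2.** *Let $\mathcal A_0$ be the algebra generated by $\varepsilon$ and $\varepsilon f$. A linear stage chooses a finite vector $v$, with entries in $\varepsilon\mathcal C$, that satisfies a finite system*

$$\sum_\alpha A_\alpha\,\partial^\alpha v=b.\tag{2.1}$$

*The entries of the matrices $A_\alpha$ and of $b$ must lie in $\mathcal A_{j-1}$, and $M(\xi)=\sum_\alpha A_\alpha|_{\varepsilon=0}\,\xi^\alpha$ must be injective for all but finitely many $\xi\in\Lambda$. The stage produces the algebra $\mathcal A_j$ generated by $\mathcal A_{j-1}$ and the entries of $v$.*

*Any element $w$ of any $\mathcal A_k$ so obtained is a $k$-stage approximation. We set*

$$\omega_k=\inf_{f}\ \sup_{w}\ \operatorname{ord}(u^*-w).$$

Elements of $\mathcal A_j$ are constants at $\varepsilon=0$, so $M$ is a polynomial matrix. The systems may have any size and order, and may be overdetermined. All choices may depend on $F$ and $f$.

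Differentiation, smooth pointwise operations, and multiplication by scalars that are power series in $\varepsilon$ cost nothing. By Taylor's formula, the same holds for changes of variable $x\mapsto x+z(x)$, with $z$ already computed and $\operatorname{ord}z\ge1$. A Newton step is one stage. A step of (1.2) uses two.

We next define $q$. Write

$$F(u)=Lu-\sum_{n\ge2}N_n(u),$$

where $N_n$ is a form of degree $n$ in the jet. We use $O_n$ for a series in the jet with no terms of degree below $n$.

The *symbol* $N_n(\xi_1,\dots,\xi_n)$ is the coefficient of $t_1\cdots t_n$ in $N_n(\sum t_ie^{\xi_i\cdot x})$ at $x=0$. This identifies forms of degree $n$ with real symmetric polynomials of degree at most $r$ in each vector $\xi_i$.

A *pair* consists of real formal series

$$\phi(t)=t+\sum_{n\ge2}c_nt^n,\qquad \mathcal L(t)=L+\sum_{n\ge2}t^{n-1}\ell_n(\partial),\qquad \deg\ell_n\le r .$$

We call $(c_n,\ell_n)$ its $n$-th term. A pair determines a unique series $G=Lu+O_2$ by

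$$\mathcal L(G)\,\phi(u)=G,\tag{2.2}$$

where the powers of $G$ stand to the left of the derivatives. Suppose that two pairs agree before the $n$-th term and differ there by $(c,\ell)$. Then (2.2) shows that their series differ by

$$c\,L(u^n)+(Lu)^{n-1}\ell(\partial)u+O_{n+1}.\tag{2.3}$$

Let $E_n$ be the space of the forms of degree $n$ that appear in (2.3). Their symbols are the polynomials

$$c\,P(\xi_1+\dots+\xi_n)+\sum_i\ell(\xi_i)\prod_{j\ne i}P(\xi_j),\qquad \deg \ell\le r .\tag{2.4}$$

Finally, let $\mathfrak a$ be the polynomial ideal $\big(P(\xi_1),P(\xi_2),P(\xi_1+\xi_2)\big)$. It contains $E_2$.

**Definition 2.3.** *The operator $F$ is linearizable if $F=G$ for a convergent pair. Let $m\in\{2,3,\dots,\infty\}$ be the supremum of the $n$ such that $F-G=O_n$ for some pair. The index of $F$ is*

$$q=\begin{cases}3,& \text{if } m=2\text{ and }N_2\in\mathfrak a,\\ m,&\text{otherwise.}\end{cases}$$

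For linearizable $F$, equation (1.1) takes the form (1.4).

We need two facts about the hypersurface $\Sigma=\{P=0\}\subset\mathbb C^d$. It is irreducible, lies in no affine hyperplane, and does not contain $0$. Put

$$Z_n=\{\xi\in\Sigma^2\times(\mathbb C^d)^{n-2}:\ \xi_1+\dots+\xi_n\in\Sigma\}.$$

For $n\ge3$, this variety is isomorphic to $\Sigma^3\times(\mathbb C^d)^{n-3}$ and is irreducible.

**Lemma 2.4.** *(i) Let $\eta_1,\dots,\eta_l$ range independently over nonempty open subsets, each of $\Sigma$ or of $\mathbb C^d$. Suppose that at least two coefficients of $\sum c_i\eta_i$ are nonzero, or that a vector ranging in $\mathbb C^d$ has a nonzero coefficient. Then no nonzero polynomial vanishes at all values of $\sum c_i\eta_i$.*

*(ii) Each component of $Z_2$ has dimension $2d-3$. Each of $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$ maps it dominantly to $\Sigma$.*

**Proof.** (i) The second case is clear. For the first, an open piece of $\Sigma$ is Zariski dense in $\Sigma$, so its tangent space is not constant. Choose smooth points with different tangent spaces for two of the vectors with nonzero coefficients. The sum is a submersion there.

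(ii) By (i), $P(\xi_1+\xi_2)$ does not vanish identically on $\Sigma^2$, which gives the dimension. The fibre of any of the three maps over $\sigma\in\Sigma$ is isomorphic to $\Sigma\cap(\Sigma-\sigma)$ or to $\Sigma\cap(\sigma-\Sigma)$. The irreducible hypersurfaces $\Sigma-\sigma$ and $\sigma-\Sigma$ contain $0$, so they differ from $\Sigma$. Hence all fibres have dimension at most $d-2$, and the images have dimension $d-1$. $\diamond$

**Lemma 2.5.** *If $F-G=D+O_{n+1}$ for some pair, with $D$ a form of degree $n\ge2$, then $m>n$ if and only if $D\in E_n$. Moreover, $m=\infty$ if and only if $F$ is linearizable.*

**Proof.** The form in (2.3) vanishes only when $(c,\ell)=0$. Indeed, restricting its symbol to $\Sigma^n$ gives $c=0$ by Lemma 2.4(i), and then $\ell=0$. So two pairs whose series differ by $O_n$ agree before the $n$-th term. With (2.3), this proves the first assertion. It also shows that if $m=\infty$, then $F=G$ for a single formal pair. We must prove that this pair converges.

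Choose a real vector $e$ with $p(e)\neq0$, and restrict to jets $(u_0,\dots,u_r)$ of functions of $e\cdot x$. Let $w_l$ be the $l$-th derivative of $\phi(u)$ in this variable. Then (2.2) reads $\sum_l a_l(F)w_l=F$, where the $a_l$ are formal series and $a_r(0)=p(e)$. We have

$$\frac{\partial w_r}{\partial u_r}=\frac{\partial w_{r-1}}{\partial u_{r-1}}=\phi'(u_0),\qquad \frac{\partial w_r}{\partial u_{r-1}}=r\,\phi''(u_0)u_1 .$$

Differentiating the identity in $u_{r-1}$ and in $u_r$, and dividing, we get

$$\frac{\partial F/\partial u_{r-1}}{\partial F/\partial u_r}=\frac{a_{r-1}(F)}{a_r(F)}+r\,u_1\frac{\phi''(u_0)}{\phi'(u_0)} .$$

The left side converges. Substitute for $u_r$ the analytic solution of $F=0$. The first term on the right becomes constant, and $u_0,u_1$ remain free because $r\ge2$. Thus $\phi''/\phi'$ converges, and so does $\phi$.

Now $\widetilde F(w)=F(\phi^{-1}(w))$ is analytic in the full jet of $w$, and $\mathcal L(\widetilde F)w=\widetilde F$. Let $z$ be a jet with $Lz\ne0$. On the line of jets $sz$, the function $t=\widetilde F(sz)$ is an analytic coordinate, and $\mathcal L(t)z=t/s(t)$ converges. Such $z$ span the jet space, so $\mathcal L$ converges. The converse is immediate. $\diamond$

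All upper bounds on the order will come from one real analytic right-hand side:

$$f_*=\sum_{j\ge1}e^{-|\lambda_j|}\big(e^{\lambda_j\cdot x}+e^{-\lambda_j\cdot x}\big),\qquad \lambda_j=\sqrt{-1}\,\big(2^{(dj+1)!},\dots,2^{(dj+d)!}\big).\tag{2.5}$$

Fix $k$ stages for $f_*$. Let $K\subset\Lambda$ be a finite set containing $0$ and every frequency at which one of the matrices $M$ is not injective. Let $\Omega_l$ be the set of sums of $l$ elements of $K\cup\{\pm\lambda_j:j\ge1\}$, with $\Omega_0=\{0\}$.

The series whose coefficient of $\varepsilon^l$ has Fourier support in $\Omega_l$, for every $l$, form an algebra $\mathcal D$. Comparing powers of $\varepsilon$ in (2.1) and (1.1) shows that $\mathcal D$ contains $\mathcal A_k$ and $u^*$.

Fix $I=\{1,\dots,n\}$, and write $\xi_S=\sum_{i\in S}\xi_i$. Take $\xi_i=\lambda_{j_i}$ with distinct indices $j_i$. The following statements hold once these indices are large enough.

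- **A given nonzero polynomial does not vanish at $(\xi_1,\dots,\xi_n)$.** The coordinates have moduli $2^{l!}$ with distinct large $l$. If we order them by size, the lexicographically leading monomial dominates all others.
- **The only way to write $\xi_S$ as a sum of $|S|$ elements of $\Omega_1$ is the obvious one, up to order.** Subtracting two such sums gives a relation $\sum c_j\lambda_j=\kappa$, with integers $c_j$, $\sum|c_j|\le2n$ and $\kappa$ bounded. As $|\lambda_{j+1}|/|\lambda_j|\to\infty$, all $c_j$ with large $j$ vanish. So each $\xi_i$ with $i\in S$ occurs in the sum, and these exhaust it.

For $y\in\mathcal D$ and $S\subseteq I$, let $y_S$ be the coefficient of $\varepsilon^{|S|}e^{\xi_S\cdot x}$ in $y$, divided by $\prod_{i\in S}e^{-|\xi_i|}$. The second statement gives

$$(yz)_S=\sum_{T\subseteq S}y_T\,z_{S\setminus T},\qquad(\partial^\alpha y)_S=\xi_S^\alpha\, y_S .\tag{2.6}$$

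Also $\varepsilon_S=0$, while $(\varepsilon f_*)_S$ is $1$ for $|S|=1$ and $0$ otherwise. If $y_S$ is given by a rational function of the $\xi_i$ for all large distinct indices, that function is unique by the first statement. We then identify the two.

A family of nonempty sets is *laminar* if any two members are nested or disjoint. A *binary family of height $h$* consists of nonempty sets $S_\tau$, indexed by the words $\tau$ in $\{0,1\}$ of length less than $h$, such that $S_{\tau0}$ and $S_{\tau1}$ are disjoint subsets of $S_\tau$. The *height* of a laminar family is the greatest height of a binary family in it. This is a form of the Strahler number.

Let $\mathcal R_k(S)$ be the span of the fractions

$$\frac{A}{\prod_{R\in\mathcal T}Q_R(\xi_R)},\tag{2.7}$$

where $A$ is a polynomial in $(\xi_i)_{i\in S}$, the $Q_R$ are nonzero polynomials on $\mathbb C^d$, and $\mathcal T$ is a laminar family of subsets of $S$ of height at most $k$.

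**Lemma 2.6.** *If $f=f_*$ and $w\in\mathcal A_k$, then $w_S\in\mathcal R_k(S)$ for all $S\subseteq I$.*

**Proof.** The elements of $\mathcal D$ with this property form an algebra. For products this follows from (2.6), because a binary family in the union of two families on disjoint sets lies in one of them. Closedness holds because $w_S$ depends only on $w$ modulo $\varepsilon^{n+1}$. This settles $k=0$.

By induction, it remains to treat the solution $v$ of the $k$-th stage. From (2.1) and (2.6),

$$M(\xi_S)v_S=b_S-\sum_{\emptyset\ne T\subsetneq S}\ \sum_\alpha(A_\alpha)_{S\setminus T}\,\xi_T^\alpha\,v_T .$$

Cramer's rule, applied to a nonzero maximal minor of $M$, introduces one denominator, a polynomial in $\xi_S$. We show by induction on $|S|\ge1$ that the entries of $v_S$ are sums of fractions (2.7) whose families contain $S$ and have height at most $k$.

For a term from $b_S$, we add $S$ to a family of height at most $k-1$, and the claim is clear. Any other term has a family $\{S\}\cup\mathcal T'\cup\mathcal T''$. Here $\mathcal T'$ lives on $S\setminus T$ and has height at most $k-1$. The family $\mathcal T''$ lives on $T$, contains $T$, and has height at most $k$.

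A binary family of height $k+1$ in the union must have root $S$. Its two branches have height $k$, so both lie in $\mathcal T''$. Replacing the root by $T$ gives a binary family of height $k+1$ in $\mathcal T''$, a contradiction. $\diamond$

We compare this with $u^*$. By (1.1) and (2.6), $u^*_{\{i\}}=1/P(\xi_i)$, and for $|S|\ge2$

$$P(\xi_S)\,u^*_S=\sum N_l(\xi_{T_1},\dots,\xi_{T_l})\,u^*_{T_1}\cdots u^*_{T_l},\tag{2.8}$$

where the sum is over the partitions of $S$ into $l\ge2$ blocks. Hence $u^*_I$ is a sum over *trees*, that is, laminar families containing $I$ and all singletons. Each member $S$ of a tree contributes $1/P(\xi_S)$. If it has children $T_1,\dots,T_l$, it also contributes $N_l(\xi_{T_1},\dots,\xi_{T_l})$.

For $n=|I|\ge2$ put

$$\Gamma_n=P(\xi_I)\,P(\xi_1)\cdots P(\xi_n)\,u^*_I .$$

Then $\Gamma_2=N_2$, and $\Gamma_n-N_n$ depends only on $P,N_2,\dots,N_{n-1}$. The denominators of $\Gamma_n$ are the $P(\xi_S)$ with $1<|S|<n$. For $n\ge3$, none of them vanishes identically on $Z_n$, by Lemma 2.4(i) in the coordinates $\xi_1,\xi_2,\xi_I,\xi_4,\dots,\xi_n$.

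We call a degree $n\ge3$ *resonant* if $\Gamma_n$ does not vanish identically on $Z_n$. We call the degree $2$ resonant if $N_2\notin\mathfrak a$.

**Lemma 2.7.** *Let the degree $s$ be resonant, and let $f=f_*$ and $k\ge1$. Then every $k$-stage approximation $w$ satisfies*

$$\operatorname{ord}(u^*-w)\le1+(s-1)(2^k-1).$$

**Proof.** Let $|I|=1+(s-1)(2^k-1)=2^k+(s-2)(2^k-1)$. By Lemma 2.6, it suffices to show that $u^*_I\notin\mathcal R_k(I)$.

Choose a binary family $\mathcal B$ of height $k+1$ with root $I$ and singleton leaves, in which every other member consists of its two children and $s-2$ *extra* indices. List its members $S_1,\dots,S_J$ by nondecreasing size.

A tree containing $\mathcal B$ is obtained by choosing independently, for each non-leaf of $\mathcal B$, a tree on its $s$ parts. These trees therefore contribute $g_0g_1\cdots g_J$ to $u^*_I$, where:

- $g_0$ is the product of $1/P(\xi_i)$ over all extra indices;
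- $g_j=1/P(\xi_{S_j})$ if $S_j$ is a leaf;
- $g_j=\Gamma_s(\xi_{S'},\xi_{S''},\dots)/P(\xi_{S_j})$ if $S_j$ has children $S',S''$, the remaining arguments being its extra vectors.

*Step 1: a flag of submanifolds.* We find a point $\xi^0\in(\mathbb C^d)^I$ and local holomorphic coordinates $z_1,z_2,\dots$ centred there, with the following properties. Here $Y_j$ is the germ $\{z_1=\dots=z_j=0\}$, and a unit is a nonvanishing holomorphic germ.

(a) The germ $g_0$ is a unit, and each $P(\xi_{S_j})g_j$ is holomorphic. On $Y_{j-1}$, the function $P(\xi_{S_j})$ is a unit times a positive power of $z_j$, and $g_j$ is a unit times $z_j^{-e_j}$ with $e_j\ge1$.

(b) For $i\le j$, the map $\xi_{S_i}$ is a submersion from $Y_j$ to the smooth part of $\Sigma$.

(c) If $R\notin\{S_1,\dots,S_j\}$ and $\{S_1,\dots,S_{j-1},R\}$ is laminar, then no nonzero polynomial in $\xi_R$ vanishes identically on $Y_j$.

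Suppose first that $s\ge3$. The vectors $\xi_{S_j}$, together with all but one of the extra vectors of each non-leaf, are linear coordinates on $(\mathbb C^d)^I$. The set $V$ on which all $P(\xi_{S_j})$ vanish is thus a product of $\Sigma^J$ and copies of $\mathbb C^d$. At each non-leaf, it projects onto $Z_s$.

By resonance and Lemma 2.4(i), there is a smooth point $\xi^0\in V$ at which $g_0$ and all the factors $\Gamma_s$ are regular and nonzero. Take $z_j=P(\xi_{S_j})$ for $j\le J$. Then (a) and (b) hold. In (c), the linear form $\xi_R$ is not a multiple of any of $\xi_{S_1},\dots,\xi_{S_j}$, so Lemma 2.4(i) applies.

Now let $s=2$. By Lemma 2.4(ii), the proper ideal $\mathfrak a$ has codimension three. In a polynomial ring over a field, an ideal of codimension $c$ with $c$ generators has no embedded primes [7, Corollary 18.14]. Hence $N_2$ remains outside $\mathfrak a$ after localization along some component $Z$ of $Z_2$. By Lemma 2.4(ii), $Z$ meets the smooth part of $\Sigma^2$. So the function $N_2/P(\xi_1+\xi_2)$ on $\Sigma^2$ has a pole along $Z$.

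There is a dense Zariski open set $Z^\circ$ of smooth points of $Z$ on which two further conditions hold. First, the three maps of Lemma 2.4(ii) are submersions to the smooth part of $\Sigma$. Second, near each point of $Z^\circ$ in $\Sigma^2$, both $N_2$ and $P(\xi_1+\xi_2)$ are units times powers of a local equation of $Z$.

Choose $\xi^0$ such that $(\xi^0_{S'},\xi^0_{S''})\in Z^\circ$ for all siblings $S',S''$. This is possible by induction on the height. If the attainable root vectors at one height contain a dense Zariski open set $O\subset\Sigma$, those at the next height contain the image of $Z^\circ\cap O^2$ under addition. By dominance, that image again contains a dense Zariski open set.

For $S\in\mathcal B$, define a germ $Y(S)\subset(\mathbb C^d)^S$. For a leaf it is the germ of $\Sigma$. Otherwise it is the inverse image of $Z$ under

$$(\xi_{S'},\xi_{S''}):Y(S')\times Y(S'')\to\Sigma^2 .$$

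Inductively this map is a submersion. So $Y(S)$ is a smooth hypersurface of the product, and its maps to $Y(S')$, to $Y(S'')$ and, by $\xi_S$, to $\Sigma$ are submersions.

Let $Y_j$ be the product of the $Y(S)$ over the maximal members of $\{S_1,\dots,S_j\}$, with a factor $\mathbb C^d$ for each index not yet covered. Choose coordinates adapted to this flag. Then (a) and (b) hold.

Property (c) is clear if $R$ contains an uncovered index. Otherwise, recall that each non-leaf is the union of its two children. The laminarity assumption therefore forces $R$ to meet each maximal member either in the empty set or in one of $S_1,\dots,S_j$. Since $R$ is not one of these sets, it meets at least two maximal members. Now (c) follows from (b) and Lemma 2.4(i).

*Step 2: an iterated residue.* A meromorphic germ on $Y_{j-1}$ has a Laurent expansion in $z_j$ whose coefficients are meromorphic germs on $Y_j$. Let $\rho_j$ extract the coefficient of $z_j^{-e_j}$, and put $\rho=\rho_J\cdots\rho_1$.

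We claim that $\rho$ annihilates every fraction $g$ of the form (2.7) whose laminar family $\mathcal T$, of any height, does not contain $\mathcal B$. Let $j$ be least with $S_j\notin\mathcal T$. We show that, for $i<j$, the germ $\rho_i\cdots\rho_1g$ is a holomorphic germ on $Y_i$ divided by a product of factors $Q(\xi_R)$. Here $R\in\mathcal T$, the polynomial $Q$ is irreducible, and $Q$ is not a multiple of $P$ when $R\in\{S_1,\dots,S_i\}$.

This is true for $i=0$. Assume it for $i-1$, where $i\le j$. By (b) and (c), the only factors that can vanish identically on $Y_i$ are constant multiples of $P(\xi_{S_i})$. By (a), these are units times powers of $z_i$. So each Laurent coefficient in $z_i$ has only powers of the other factors in its denominator. This completes the induction. When $i=j$, the factor $P(\xi_{S_j})$ is absent and no negative power of $z_j$ occurs. The claim follows.

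Since $\mathcal B$ has height $k+1$, the map $\rho$ vanishes on $\mathcal R_k(I)$. The claim also gives $\rho u_I^*=\rho(g_0\cdots g_J)$. By (a), (c) and induction, $\rho_j\cdots\rho_1(g_0\cdots g_J)$ is a unit times the restriction of $g_{j+1}\cdots g_J$ to $Y_j$. Hence $\rho u^*_I$ is a unit, and $u^*_I\notin\mathcal R_k(I)$. $\diamond$

The last lemma identifies the terms that cause no resonance.

**Lemma 2.8.** *(i) If $n\ge3$ and the symbol of a form $D$ of degree $n$ vanishes on $Z_n$, then $D\in E_n$.*

*(ii) If neither $2$ nor $3$ is resonant, then $N_2\in E_2$.*

**Proof.** Let $\mathcal P_l$ denote the complex polynomials on $\mathbb C^d$ of degree at most $l$. Choose a complement $W_0$ of $\mathbb Cp$ among the homogeneous polynomials of degree $r$, and put $W=W_0\oplus\mathcal P_{r-1}$. Then $\mathcal P_r=\mathbb CP\oplus W$. Restriction to $\Sigma$ is injective on $W$. Restriction to $\{p=0\}$ is injective on $W_0$, because $p$ is square-free.

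For any $n\ge2$, a symbol $D$ belongs to $E_n$ as soon as

$$D=c\,P(\xi_1+\dots+\xi_n)\quad\text{on }\Sigma^2\times(\mathbb C^d)^{n-2}\tag{2.9}$$

for a constant $c$. Indeed, expand the difference of the two sides in $(\mathbb CP\oplus W)^{\otimes n}$. By (2.9), it has no component with $W$ in the first two places. By symmetry, it has no component with $W$ in any two places. So $D$ has the form (2.4), and we may take real parts of the coefficients.

(i) Fix $\xi_1,\xi_2\in\Sigma$. As a polynomial in any one $\xi_i$ with $i\ge3$, the symbol $D$ has degree at most $r$. It vanishes on the zero set of the irreducible polynomial $P(\xi_1+\dots+\xi_n)$, which has degree $r$. Their quotient is therefore independent of $\xi_3,\dots,\xi_n$. On $\Sigma^n$ this quotient is symmetric and independent of $\xi_3$, so it is constant. This gives (2.9).

(ii) By (2.8),

$$\Gamma_3=N_3+\sum_{\{i,j\}}\frac{N_2(\xi_i,\xi_j)\,N_2(\xi_i+\xi_j,\xi_l)}{P(\xi_i+\xi_j)},\qquad\{i,j,l\}=\{1,2,3\}.\tag{2.10}$$

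Let $h(\xi,\cdot)$ be the homogeneous part of degree $r$ of $N_2(\xi,\cdot)$. Take $\theta$ with $p(\theta)=0$ and $\nu=\nabla p(\theta)\neq0$. Such points are dense in $\{p=0\}$. The implicit function theorem, applied to the homogenization of $P$, gives a curve $\eta(t)=t\theta+O(1)$ in $\Sigma$ as $t\to\infty$. For fixed $\xi$,

$$P(\eta(t)-\xi)=-t^{r-1}\nu\cdot\xi+O(t^{r-2}).$$

Take $\xi_1,\xi_2\in\Sigma$ such that $P(\xi_1+\xi_2)$, $\nu\cdot\xi_1$, $\nu\cdot\xi_2$ and $\nu\cdot(\xi_1+\xi_2)$ are nonzero. Such points are dense in $\Sigma^2$. With $\xi_3=\eta(t)-\xi_1-\xi_2$ we obtain a point of $Z_3$, and (2.10) gives

$$0=\Gamma_3=-t^{r+1}\,h(\xi_1,\theta)\,h(\xi_2,\theta)\Big(\frac1{\nu\cdot\xi_1}+\frac1{\nu\cdot\xi_2}\Big)+O(t^r).$$

Hence $h$ vanishes on $\Sigma\times\{p=0\}$.

Let $N'$ be the component of $N_2$ in $W\otimes W$. It agrees with $N_2$ on $\Sigma^2$. Its component in $W\otimes W_0$ agrees with $h$ on $\Sigma\times\{p=0\}$, and is therefore zero. So $N'$ has degree at most $r-1$ in its second argument. Since $N_2\in\mathfrak a$, there is a polynomial $B$ with $N'=P(\xi_1+\xi_2)B$ on $\Sigma^2$.

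Choose one point $\theta$ as above on each component of $\{p=0\}$. Fix $\xi\in\Sigma$ outside the finitely many hyperplanes $\xi\cdot\nabla p(\theta)=0$. Then $\xi\cdot\nabla p$ is coprime to $p$. Let $\beta$ be a polynomial of least degree that equals $B(\xi,\cdot)$ on $\Sigma$. Then $P(\zeta)$ divides

$$\big(P(\xi+\zeta)-P(\zeta)\big)\beta(\zeta)-N'(\xi,\zeta).$$

If $\deg\beta\ge1$, the leading form of this polynomial is $\xi\cdot\nabla p$ times the leading form of $\beta$. So $p$ divides the leading form of $\beta$, and subtracting a multiple of $P$ lowers the degree of $\beta$. This contradicts its choice.

Thus $B$ is independent of its second argument on $\Sigma^2$. It is symmetric there, so it is constant. This gives (2.9) for $D=N_2$. $\diamond$

The main result follows.

**Theorem 2.9.** *Let $F$ be admissible, with index $q$, and let stages and orders be as in Definition 2.2.*

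*(a) If $F$ is linearizable, then for every $f$ the solution $u^*$ of (1.1) is obtained exactly in one stage, consisting of one scalar equation.*

*(b) If $F$ is not linearizable, then $q$ is finite and*

$$\omega_k=1+(q-1)(2^k-1)\qquad(k\ge1).\tag{2.11}$$

*For the function $f_*$ of (2.5), no $k$-stage approximation has a higher order. For every smooth $f$, at least this order is reached by method (2.12) below if $q=m$, and by method (2.13) if $q\ne m$.*

**Proof.** (a) By (2.2), $w=\phi(u^*)$ solves $\mathcal L(\varepsilon f)w=\varepsilon f$. This is a linear stage with $M=P$, and $u^*=\phi^{-1}(w)\in\mathcal A_1$.

(b) By Lemma 2.5, $m$ is finite. Choose a pair with $F-G=D+O_{m+1}$, where $D$ has degree $m$. Then $D\notin E_m$. After truncation we may assume that $\phi$ and $\mathcal L$ are polynomials in $t$. Then $G$ is analytic, admissible and linearizable.

*The upper bound.* By Lemma 2.7, it suffices to show that the degree $q$ is resonant.

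Let $m\ge3$. By part (a) and Lemma 2.7, no degree is resonant for $G$. The functions $\Gamma_m$ of $F$ and of $G$ differ by the symbol of $-D$. By Lemma 2.8(i), this symbol does not vanish identically on $Z_m$. So $q=m$ is resonant for $F$.

Let $m=2$, so that $N_2\notin E_2$. If $N_2\notin\mathfrak a$, then $q=2$ is resonant by definition. If $N_2\in\mathfrak a$, then $q=3$ is resonant by Lemma 2.8(ii).

*Attainment when $q=m$.* Put

$$\widetilde F(w)=F(\phi^{-1}(w)),\qquad\Theta(w)=\widetilde F(w)-\mathcal L(\widetilde F(w))\,w .$$

From (2.2) and $F-G=O_m$ we get $\Theta=O_m$. The series $w^*=\phi(u^*)$ is a zero of

$$H(w)=\mathcal L(\varepsilon f)w+\Theta(w)-\varepsilon f .$$

Apply Newton's method to $H$:

$$w_0=0,\qquad H'(w_j)(w_{j+1}-w_j)=-H(w_j),\qquad u_j=\phi^{-1}(w_j).\tag{2.12}$$

The operator $H'(w_j)=L+O(\varepsilon)$ is bijective on $\mathcal C$ and preserves $\operatorname{ord}$. Each step is one scalar stage, and

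$$H'(w_j)(w_{j+1}-w^*)=\Theta(w^*)-\Theta(w_j)-\Theta'(w_j)(w^*-w_j).$$

Expand the right side in the jets of $w_j$ and $w^*-w_j$. Each monomial has at least $m$ factors, all of positive order, and at least two come from $w^*-w_j$. The error orders $n_j$ therefore satisfy

$$n_0\ge1,\qquad n_{j+1}\ge2n_j+q-2 .$$

This gives $n_k\ge1+(q-1)(2^k-1)$. Applying $\phi^{-1}$ preserves the order of the error.

*Attainment when $m=2$ and $q=3$.* Since $N_2\in\mathfrak a$, there are real bilinear differential operators $B_1,B_2$ with constant coefficients such that

$$N_2(v)=L\,B_1(v,v)+B_2(Lv,v).$$

Start from $u_0=0$. With the residual $\varrho_j=\varepsilon f-F(u_j)$, set

$$F'(u_j)v=\varrho_j,\qquad F'(u_j)\tilde v-B_2(\varrho_j,v)=0,\qquad u_{j+1}=u_j+v+\tilde v+B_1(v,v).\tag{2.13}$$

The two equations are jointly linear in $(v,\tilde v)$, with $M=P\cdot\mathrm{Id}$. They form one stage.

Let $n_j=\operatorname{ord}(u^*-u_j)=\operatorname{ord}\varrho_j\ge1$. Then $\operatorname{ord}v=n_j$, $\operatorname{ord}\tilde v\ge2n_j$ and $\operatorname{ord}(\varrho_j-Lv)\ge n_j+1$. Modulo $\varepsilon^{2n_j+1}$, Taylor's formula gives

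$$F(u_{j+1})-\varepsilon f\equiv B_2(Lv,v)+L\,B_1(v,v)-N_2(v)=0 .$$

So $n_{j+1}\ge2n_j+1$, which is the required recursion for $q=3$. $\diamond$

**Corollary 2.10.** *For admissible $F$, the following are equivalent:*

*(i) $F$ is linearizable;*

*(ii) for every smooth $f$, finitely many linear stages give $u^*$ exactly;*

*(iii) $\sup_k2^{-k}\omega_k=\infty$.*

*If they fail, the best order per stage, $\lim_k\omega_k^{1/k}$, equals $2$.*

**Remark 2.11.** Let $L$ be elliptic, and let $\sigma>d/2$. Then $F:H^{\sigma+r}\to H^\sigma$ is analytic near $0$ with invertible derivative, which is the Banach space setting of [1]. The solution and the iterates (2.12), (2.13) are analytic near $\varepsilon=0$ in every Sobolev space. Their formal orders are then true orders in norm, and for $f\ne0$ the initial error is comparable to $|\varepsilon|$. Without ellipticity, we assert only the statements about power series.

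**Remark 2.12.** Apply (1.2) to $\mathcal F=F-\varepsilon f$ with $x_0=y_0=0$. Then $x_n$ is a $(2n-1)$-stage approximation. The error identities (2.17) and (2.19) of [1] give it order at least $2,5,12,29,\dots$, a sequence that grows like $(1+\sqrt2)^n$. By (2.11), no method guarantees these orders with $n+O(1)$ stages unless $F$ is linearizable.

The first implicit step (1.3) is the equation $F'(u/2)u=\varepsilon f$, whose left side is again admissible. So this step can be computed for every $f$ by finitely many linear stages exactly when $u\mapsto F'(u/2)u$ is linearizable.

**Remark 2.13.** Conditions (ii) and (iii) of Definition 2.1 cannot both be dropped. Let $L_0=1-\Delta$ and $F(u)=L_0(e^{L_0u}-1)$. Two stages solve (1.1), namely $L_0v=\varepsilon f$ and $L_0u=\log(1+v)$.

Yet $F$ is not linearizable. Otherwise we would have $\frac12L_0((L_0u)^2)=cL_0^2(u^2)+(L_0^2u)\,\ell(\partial)u$. The jets of $e^{x_1}$ force $c=0$, and those of $x_1e^{x_1}$ then give a contradiction.

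We make no claim about nonlinear systems, boundary value problems, or methods that use general nonlocal operators.

**Example 2.14.** Let $d\ge2$ and $L=1-\Delta$. Then $Z_2$ is nonempty, and $\xi_1\cdot\xi_2=-\frac12$ on it.

(a) Let $F(u)=-\Delta u+e^u-1$, the elliptic version of the example in [1]. The symbol $N_2$ is $-1$, so $q=2$. For the Monge–Ampère operator $F(u)=u-\log\det(\mathrm{Id}+D^2u)$, the symbol is $-(\xi_1\cdot\xi_2)^2$, which equals $-\frac14$ on $Z_2$. Again $q=2$. Neither equation is solvable by finitely many stages for all $f$, and the ordinary Newton method has the maximal order $\omega_k=2^k$.

(b) Let $F(u)=u-\operatorname{div}\big(\nabla u/\sqrt{1+|\nabla u|^2}\big)$. There is no quadratic part, and the cubic part is $\frac12|\nabla u|^2\Delta u+D^2u(\nabla u,\nabla u)$. Every form in $E_3$ vanishes on the jets with $u=\Delta u=0$, and this one does not. So $q=3$ and $\omega_k=2^{k+1}-1$.

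(c) The operator $G(u)=1-e^{-u}-\Delta u-|\nabla u|^2$ is linearizable, with $\phi(t)=e^t-1$ and $\mathcal L(t)=L-t$. For $n\ge3$, let $F$ be obtained from $G$ by replacing $1-e^{-u}$ with its Taylor polynomial of degree $n-1$. Then $F-G$ begins with a nonzero multiple of $u^n$. Its symbol does not vanish on $Z_n$, so it is not in $E_n$, and $q=n$. Thus every index occurs. One ordinary Newton step guarantees only order $2$ here, while one step of (2.12) has order at least $n$.

(d) Let $F(u)=Lu-\partial_1\big(\frac12u^2+|\nabla u|^2\big)$. The symbol $N_2$ is the first coordinate of $\xi_1+\xi_2$ times

$$1+2\,\xi_1\cdot\xi_2=P(\xi_1)+P(\xi_2)-P(\xi_1+\xi_2).$$

It lies in $\mathfrak a$. It is not a constant multiple of $P(\xi_1+\xi_2)$ on $\Sigma^2$, so it is not in $E_2$. Hence $m=2$ and $q=3$, and method (2.13) attains the maximal order $2^{k+1}-1$.
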